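# Limit theorems for the convex hull of projected random walk on a hypercube

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that, with probability tending to one, simple random walk on $\{-1,1\}^d$ takes $(1+o(1))d^2/2$ steps to capture the centre of the cube in its convex hull. More generally, if the walk starts at a uniform vertex, then any deterministic orthogonal projection of rank $k\to\infty$ captures the origin after $(1+o(1))kd/2$ steps. The projection need not be delocalised, and $d\ge k$ is arbitrary. At any fixed fraction of this time, the distance from the origin to the hull converges to a constant, given by a Brownian analogue of Gardner's formula. Corresponding statements hold for stationary spherical Brownian motion.

## 1. Introduction

Let $x_1,x_2,\dots$ be independent standard Gaussian vectors in $\mathbb R^d$. A classical formula of Wendel [19] shows that about $2d$ of them are needed before their convex hull contains the origin, and Füredi [3] found the same threshold for independent vertices of $\{-1,1\}^d$. With only $\alpha d$ Gaussian points, $0<\alpha<2$, the distance from the origin to the hull tends to the solution $\kappa$ of
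$$\alpha\,\mathbb E(Z+\kappa)_+^2=1,\qquad Z\sim N(0,1).$$
This is Gardner's formula for the perceptron [4]; see Shcherbina and Tirozzi [14] and Stojnic [16] for proofs.

Here we replace independent vertices by the successive positions of a nearest neighbour walk $X$, making $d/2$ steps per unit time. Skipper [15] proved that, for unit vectors $\theta$ with $|\theta|_\infty\to0$, the projection $\langle\theta,X\rangle$ converges to an Ornstein–Uhlenbeck (OU) process whenever its initial value converges. Such a projection therefore reaches zero in a time of order one. We ask how long it takes until *every* projection has reached or crossed zero, including those chosen after the path is seen. This is the time at which the convex hull of the path absorbs the origin.

The answer is $(1+o(1))d$. If the walk is stationary and $\theta$ is confined to a subspace of dimension $k\to\infty$, the answer is $(1+o(1))k$, whatever the subspace. At time $\alpha k$, $0<\alpha<1$, the best direction has stayed above a level which converges to the solution $\kappa$ of
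$$2\alpha\,\mathbb E\sup_{s\ge0}\,(B_s+\kappa\sqrt s-s)=1,$$
where $B$ is standard Brownian motion. Thus the localised directions, for which the OU limit fails, change neither answer.

As far as we know, the question has not been considered on the cube. For spherical Brownian motion (SBM), Eldan [2] determined the absorption time up to logarithmic factors, and Tikhomirov and Youssef [18] up to constants. Kabluchko, Vysotsky and Zaporozhets [9] found exact absorption probabilities for walks with symmetric exchangeable increments in general position. The closest result is due to Kabluchko [8], who computed the absorption probability of the $k$-dimensional OU process and located its transition, in our units, at $k+O(\sqrt k)$. These exact formulae rely on symmetries that the cube walk lacks, and they do not give the distance to the hull. Perceptrons with correlated patterns have also been studied by the replica method, for example in [11].

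Weak convergence says nothing about growing time intervals or directions chosen with hindsight. We follow instead the strategy of Oymak and Tropp [12], who combined Lindeberg's method, a splitting of the large coordinates, and Gordon's inequality. Their theorems concern matrices with independent symmetric entries. Our entries are dependent in time and are mixed by an arbitrary projection. Moreover, the number of vertices visited is not bounded in terms of $k$. Two features of the walk compensate for this: its innovations have constant conditional variance, and its bridges have the same means as OU bridges. The result for SBM, Theorem 2.1, is a by-product, so most of the paper is devoted to the cube and Theorem 2.2.

## 2. Set-up and main results

We write $[n]:=\{1,\dots,n\}$, and $|\cdot|$ for the Euclidean norm. Throughout, $L$ is a deterministic subspace of $\mathbb R^d$ of dimension $k$, and $P$ is the orthogonal projection onto $L$. Limits are taken as $k\to\infty$. An event holds *with high probability* (w.h.p.) if its probability tends to one uniformly in $d\ge k$ and $L$.

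Given a process $X$ in $\mathbb R^d$, put $Y_t(\theta):=\langle\theta,X_t\rangle$. Define the *margin* and the *absorption time* by
$$m(T):=\max_{\theta\in L,\,|\theta|=1}\ \min_{0\le t\le T}Y_t(\theta),\qquad \tau:=\inf\{T:m(T)\le0\}.$$
Let $H_T$ be the convex hull of $\{PX_t:t\le T\}$. If $m(T)>0$, it is the distance from the origin to $H_T$. Otherwise $0\in H_T$, and $-m(T)$ is the radius of the largest centred ball of $L$ inside $H_T$.

Set
$$\Lambda(\kappa):=2\,\mathbb E\sup_{s\ge0}\,(B_s+\kappa\sqrt s-s).$$
This function is finite and convex. Also $\Lambda(0)=1$, because $\sup(B_s-s)$ is exponential with mean $1/2$. Evaluating at the maximiser of $B_s-s$ gives $\Lambda(\kappa)\ge1+c\kappa$ for $\kappa\ge0$, with $c>0$. Hence all slopes of $\Lambda$ on $[0,\infty)$ are at least $c$, and for $0<\alpha<1$ there is a unique $\kappa_\alpha>0$ with $\alpha\Lambda(\kappa_\alpha)=1$.

### 2.1 Continuous case: spherical Brownian motion

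As in [15], SBM is the diffusion generated by the Laplace–Beltrami operator of the sphere of radius $\sqrt d$.

**Theorem 2.1.** *Let $X$ be SBM with uniform initial position. Then w.h.p. $|\tau/k-1|\le k^{-1/1000}$. For fixed $\alpha\in(0,1)$, w.h.p. $|m(\alpha k)-\kappa_\alpha|\le k^{-1/1000}$. For fixed $\alpha\in(1,2]$, w.h.p. $m(\alpha k)\le-c(\alpha-1)$, where $c>0$ is an absolute constant.*

The assertion about $\tau$ also follows, with a better error, from [8].

*Proof.* Lemmas 3.3 and 3.5 below bound the margin of the cube walk uniformly in $d$ and $L$. Fix $k$, let $L$ be spanned by the indicators of $k$ disjoint blocks of equal size, and let that size grow. Then $PX$ consists of $k$ independent normalised Ehrenfest processes, and converges weakly to the stationary OU process with covariance $e^{-|t-s|}I_k$. The events in the two lemmas are closed, so the lemmas hold for that process too.

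Let $U$ be the corresponding OU process in $\mathbb R^d$, so that $PU$ is $k$-dimensional OU. Writing its generator in polar coordinates gives the skew product
$$\sqrt d\,U_t/|U_t|=X_{a(t)},\qquad a(t):=\int_0^t d\,|U_s|^{-2}\,\mathrm ds .$$
Doob's inequality for the martingale $e^{2t}(|U_t|^2-d)$ shows that $\sup_{t\le1}\big||U_t|-\sqrt d\big|$ has bounded mean. By Gaussian concentration and a union bound, w.h.p. $\big||U_t|-\sqrt d\big|\le d^{1/4}$ throughout a time interval of length $O(k)$. So $PX$ differs from $PU$ by relative errors $O(k^{-1/4})$ in the scales of time and space. The deduction of Theorem 2.2 from the two lemmas, given below, tolerates such errors. ∎

### 2.2 Discrete case: random walk on a hypercube

We use the lazy nearest neighbour random walk (LNNRW) of [15]. Given $p\in(0,1]$, at each multiple of $2p/d$ the walk flips a uniformly chosen coordinate with probability $p$, and otherwise rests.

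**Theorem 2.2.** *Let $X$ be LNNRW on $\{-1,1\}^d$ with uniform initial position, and let $L$ be any deterministic subspace of dimension $k$. Each of the following holds w.h.p.*

*(i) $|\tau/k-1|\le k^{-1/1000}$.*

*(ii) For fixed $\alpha\in(0,1)$, $\ |m(\alpha k)-\kappa_\alpha|\le k^{-1/1000}$.*

*(iii) For fixed $\alpha\in(1,2]$, $\ m(\alpha k)\le-c(\alpha-1)$, where $c>0$ is an absolute constant.*

*When $L=\mathbb R^d$ the initial vertex may be arbitrary. In particular, simple random walk absorbs the centre after $\frac12d^2(1+O(d^{-1/1000}))$ steps, w.h.p.*

*Proof.* Consider first the stationary walk whose coordinates flip independently at rate $1/2$. Its margin is bounded above in Lemma 3.3 and below in Lemma 3.5. Put $\omega:=k^{-1/1000}$ and $\varepsilon:=k^{-1/900}=o(\omega)$. Apply the lemmas with the following parameters, rounding $T$ as required in Section 3.

| | Lemma 3.3: $(T/k,\ \kappa,\ \eta)$ | Lemma 3.5: $(T/k,\ \kappa)$ |
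|---|---|---|
| (i) | $(1+\omega/2,\ 0,\ \varepsilon)$ | $(1-\omega/2,\ 2\varepsilon)$ |
| (ii) | $((1-\varepsilon)\alpha,\ \kappa_\alpha+\omega/2,\ \varepsilon)$ | $((1+\varepsilon)\alpha,\ \kappa_\alpha-\omega/2)$ |
| (iii) | $((1+\alpha)/2,\ 0,\ (\alpha-1)/3)$ | |

The hypotheses hold because the slopes of $\Lambda$ are bounded below and locally bounded above. In (iii) the constant $A$ of Section 3 may be taken to be $2$. Since $m$ is non-increasing, (i)–(iii) follow, with room for relative errors $O(k^{-1/4})$ in time and space.

This walk and the LNNRW have the same jump chain, run by clocks independent of it. At a given time $t$ of order $k$, each clock has w.h.p. made $\frac12dt(1+O(k^{-1/4}))$ jumps. This proves (i)–(iii) for the LNNRW. Finally, when $L=\mathbb R^d$, coordinate reflections preserve $m$ and act transitively on the vertices. ∎

**Remark 2.1.** For general $L$ some condition on the initial position is needed. If $X_0=(1,\dots,1)\in L$, then the projection in that direction stays positive for a time of about $\frac12\log d$, which may be much larger than $k$.

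**Remark 2.2.** We have not optimised the exponent $1/1000$. We do not determine the fluctuations of $\tau$ on the cube, nor a limit of $m(\alpha k)$ for $\alpha>1$.

## 3. Results for random walk on the cube

From now on $X$ is stationary and its coordinates flip independently at rate $1/2$. A direct calculation with the two-state chain gives, for $s<t<u$,
$$\mathbb E[X_t\mid X_s]=e^{-(t-s)}X_s,\qquad \mathbb E[X_t\mid X_s,X_u]=\frac{\sinh(u-t)X_s+\sinh(t-s)X_u}{\sinh(u-s)}.\tag{3.1}$$
The first identity also holds with time reversed. Put
$$h:=k^{-1/180},\qquad \varepsilon:=h^{1/5},\qquad \delta:=k^{-1/5}=h^{36},\qquad \rho:=e^{-h}.$$
Fix $A\ge2$. We assume that $0\le\kappa\le A$, that $T\in[k/A,Ak]$ is a multiple of $h$, and that $k$ is large. Constants $c,C>0$ depend only on $A$, and all estimates are uniform in the other parameters.

Let $N:=T/h+1$. For $j\in[N]$ let $t_j:=(j-1)h$ and $x_j:=X_{t_j}$. Let $\Xi$ be the $d\times N$ matrix whose first column is $x_1$ and whose $j$th column, $j\ge2$, is $(x_j-\rho x_{j-1})/\sqrt{1-\rho^2}$. Its rows are independent. Given the preceding columns, the entries of a column are independent, with mean $0$ and variance exactly $1$. They are bounded by $b:=2h^{-1/2}$.

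We have $x_j=\Xi r_j$, where
$$r_j:=\rho^{j-1}e_1+\sqrt{1-\rho^2}\sum_{l=2}^j\rho^{j-l}e_l .$$
Let $R$ be the matrix with columns $r_j$. The Gram matrix $R^\top R=(\rho^{|j-l|})$ has its spectrum between $(1-\rho)/(1+\rho)$ and $(1+\rho)/(1-\rho)$. For $\mu\in\mathbb R_+^N$,
$$|\mu|\le2h^{-1/2}|R\mu|,\qquad |\mu|_1\le C\sqrt k\,|R\mu|.\tag{3.2}$$
For the second bound, keep in $|R\mu|^2$ only the pairs of times in a common interval $[n,n+1)$, and use Cauchy–Schwarz.

Call a random vector $W\in\mathbb R^n$ *$s$-subgaussian* if $\mathbb Ee^{\langle v,W\rangle}\le e^{s^2|v|^2/2}$ for all $v$. The usual net argument gives
$$\mathbb P(|W|>Cs\sqrt u)\le e^{-u},\qquad u\ge n.\tag{3.3}$$
By the Azuma–Hoeffding bound, $\Xi v$ is $b|v|$-subgaussian for each fixed $v$.

Let $G\in\mathbb R^{d\times N}$, $g\in\mathbb R^N$ and $g'\in\mathbb R^d$ be standard Gaussian, independent of each other and of $X$. Our first lemma is a Lindeberg argument with a smoothed minimum, as in [1, 12].

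**Lemma 3.1.** *Let $\Theta$ be a family of at most $k^{4k}$ vectors, repetitions allowed, with $|\theta|\le1$ and $|\theta|_\infty\le\delta$. For each member, let $f_\theta:\mathbb R^N\to[0,\infty)$ be $1$-Lipschitz in each variable separately. Put $F(M):=\min_{\theta\in\Theta} f_\theta(M^\top\theta)$. Then, for $0\le\gamma\le1$ and any number of rows,*
$$\big|\log\mathbb Ee^{-\gamma F(\Xi)}-\log\mathbb Ee^{-\gamma F(G)}\big|\le\gamma kh^{10}.$$

*Proof.* Let $\beta:=(b\delta)^{-1/3}\ge1$ and $\tilde f_\theta(z):=\mathbb Ef_\theta(z+g/\beta)$. Then $|\tilde f_\theta-f_\theta|\le N/\beta$, and $|\partial_j^r\tilde f_\theta|\le C\beta^{r-1}$ for $r=1,2,3$. Set
$$Z(M):=\sum_\theta e^{-\beta\tilde f_\theta(M^\top\theta)},\qquad\Phi:=Z^{\gamma/\beta},$$
so that $|\log\Phi+\gamma F|\le\gamma(N+\log|\Theta|)/\beta$.

Let $w_i(M)$ be the average of $|\theta_i|^3$ with weights proportional to the terms of $Z$. Then $\sum_iw_i\le\delta$. Differentiation and Hölder's inequality give
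$$|\partial^3\Phi/\partial M_{ij}^3|\le C\gamma\beta^2w_i\Phi .$$
Changing $M_{ij}$ by $x$ changes $w_i\Phi$ by a factor between $e^{-3\beta\delta|x|}$ and $e^{3\beta\delta|x|}$. Note that $\beta\delta b\le1$.

Take columns $1,\dots,j-1$ of $M$ from $\Xi$ and columns $j+1,\dots,N$ from $G$, and condition on them. Independently for each $i$, let $M_{ij}$ equal $\Xi_{ij}$ with probability $t$ and $G_{ij}$ otherwise. Write $\varphi(t)$ for the resulting conditional expectation of $\Phi$. Then
$$\varphi'(t)=\sum_i\mathbb E\big[\Phi|_{M_{ij}=\Xi_{ij}}-\Phi|_{M_{ij}=G_{ij}}\big].$$
Expand each term about $M_{ij}=0$. The terms of order at most two cancel, and $\mathbb E|x|^3e^{3\beta\delta|x|}\le Cb$ for both $x=\Xi_{ij}$ and $x=G_{ij}$. Hence
$$|\varphi'(t)|\le C\gamma\beta^2b\sum_i\mathbb E\big[(w_i\Phi)|_{M_{ij}=0}\big]\le C\gamma\beta^2b\sum_i\mathbb E[w_i\Phi]\le\frac{C\gamma}{\beta}\varphi(t).$$
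So replacing one column changes $\log\mathbb E\Phi$ by at most $C\gamma/\beta$. The total error is at most $C\gamma(N+k\log k)/\beta\le C\gamma kh^{65/6}$, which proves the lemma. ∎

We treat $G$ by Gordon's inequality [5], in the form given in [17]. For compact sets $\mathcal U,\mathcal V$, continuous $\psi$ and real $a$,
$$\mathbb P\Big(\min_{u\in\mathcal U}\max_{v\in\mathcal V}\{\langle u,Gv\rangle+\psi(u,v)\}<a\Big)\le2\,\mathbb P\Big(\min_{u\in\mathcal U}\max_{v\in\mathcal V}\{|u|\langle g,v\rangle+|v|\langle g',u\rangle+\psi(u,v)\}\le a\Big).\tag{3.4}$$
The same holds with $G$ transposed. By perturbation, a finite $\mathcal U$ may contain repeated points carrying different functions $\psi(u,\cdot)$.

The next lemma is the source of $\Lambda$. Its proof describes a concave majorant through its supporting lines, as in Groeneboom [6].

**Lemma 3.2.** *Let $y$ be the shortest vector such that $\langle g+y,r_j\rangle\ge\kappa$ for all $j$. Then w.h.p.*
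$$\big||y|^2-T\Lambda(\kappa)\big|\le Ckh^{1/4},\qquad|y|_\infty\le\log k.$$

*Proof.* Put $s_0:=0$ and $s_j:=e^{2t_j}$. For $z\in\mathbb R^N$,
$$\sqrt{s_j}\,\langle z,r_j\rangle=\sum_{l\le j}\sqrt{s_l-s_{l-1}}\,z_l .$$
We may therefore write $-\sqrt{s_j}\langle g,r_j\rangle=B_{s_j}$. Encode $y$ by the piecewise linear function $\phi$ with $\phi(0)=0$ and slope $y_j/\sqrt{s_j-s_{j-1}}$ on $(s_{j-1},s_j)$. We must minimise $|y|^2=\int\phi'^2$ subject to $\phi(s_j)\ge q_j:=B_{s_j}+\kappa\sqrt{s_j}$. Any admissible $\phi$ satisfies
$$\int\phi'^2\ge2\int_0^\infty\!\!\int(\phi'(s)-a)_+\,\mathrm ds\,\mathrm da\ge2\int_0^\infty\max_j(q_j-as_j)_+\,\mathrm da .$$
Equality holds for the least non-decreasing concave majorant of $(0,0)$ and the points $(s_j,q_j)$, which is therefore the minimiser. Its slope on $(s_{j-1},s_j)$ is either zero or at most $q_l/s_l$ for some $l\ge j$. Thus $0\le y_j\le\kappa+\max_l|\langle g,r_l\rangle|$, which gives the bound on $|y|_\infty$.

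Let $W(s):=B_s+\kappa\sqrt s-s$. Brownian scaling and the substitution $a=e^{-u}$ give
$$\mathbb E|y|^2=2\int_{\mathbb R}\mathbb E\max_jW(e^{2(t_j-u)})_+\,\mathrm du .$$
We have $\mathbb E\sup_{s\le S}W_+\le C\sqrt S$ and $\mathbb E\sup_{s\ge S}W_+\le Ce^{-cS}$. So the values $u\notin[0,T]$ contribute $O(1)$.

For $u\in[0,T]$, the points $e^{2(t_j-u)}$ run from $e^{-2u}$ to $e^{2(T-u)}$. Every $s\le h^{-1/10}$ in this range lies within $2h^{9/10}$ of one of them. By the two tail bounds and the Brownian modulus of continuity, the integrand equals $\frac12\Lambda(\kappa)+O(e^{-u}+e^{u-T}+h^{1/4})$. Hence $\mathbb E|y|^2=T\Lambda(\kappa)+O(kh^{1/4})$.

Finally, $|y|$ is the distance from $g$ to a fixed set, so its variance is at most one. The first assertion follows. ∎

Below we write $\pi_i:=|Pe_i|^2\le1$. Then $\sum_i\pi_i=k$, and $\theta_i^2\le\pi_i|\theta|^2$ for $\theta\in L$.

### 3.1 Upper bound for the margin

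**Lemma 3.3.** *If $\varepsilon\le\eta\le1$ and $T\Lambda(\kappa)\ge(1+\eta)k$, then w.h.p. $m(T)\le\kappa-c\eta$.*

*Proof.* Define
$$\mathcal M:=\{\mu\in\mathbb R_+^N:|R\mu|\le\sqrt k,\ |R\mu|_\infty\le\log k\},\qquad f(z):=\max_{\mu\in\mathcal M}\{\kappa|\mu|_1-\langle z,R\mu\rangle\}.$$
The function $f$ is non-negative, $\sqrt k$-Lipschitz, and $(\log k)$-Lipschitz in each variable. By (3.2), whenever $f(\Xi^\top\theta)>0$,
$$\min_j\langle\theta,x_j\rangle\le\kappa-f(\Xi^\top\theta)/(Ck).\tag{3.5}$$

The Kuhn–Tucker conditions in Lemma 3.2 give $y=R\mu$ with $\mu\ge0$ and $\kappa|\mu|_1-\langle g,y\rangle=|y|^2$. By that lemma, w.h.p. $|y|\ge(1+\eta/3)\sqrt k$ and $\sqrt k\,\mu/|y|\in\mathcal M$. So the median of $f(g)$ is at least $(1+\eta/3)k$, and Gaussian concentration gives
$$\mathbb P\big(f(g)\le(1+\eta/4)k\big)\le e^{-\sqrt k}.\tag{3.6}$$

For a unit vector $\theta\in L$ let $I(\theta):=\{i:|\theta_i|>\delta\}$. Write $\theta=\theta'+\theta''$, with $\theta'$ supported on $I(\theta)$ and $\theta''$ on its complement. The set $I(\theta)$ has at most $k^{2/5}$ elements, all among the at most $k^{7/5}$ indices with $\pi_i>\delta^2$. Hence only $e^{o(\sqrt k)}$ sets $I(\theta)$ occur.

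Fix a $k^{-2}$-net of the unit sphere of $L$ with at most $k^{4k}$ points. Since $\mathbb E\sum_j|Px_j|^2=Nk$, w.h.p. $\max_j|Px_j|\le k^{3/2}$. The same bound holds for $|PX_t|$ at integer times $t\le T$. We shall use only these two sets of times, so it is enough to treat points of the net. Lemma 3.4 below deals with those having $|\theta''|<\sigma$, for a constant $\sigma>0$.

Fix $I$, and let $\Theta_I$ consist of the net points with $I(\theta)=I$ and $|\theta''|\ge\sigma$. Assuming it is non-empty, put
$$F(M):=\min_{\theta\in\Theta_I}f(\Xi^\top\theta'+M^\top\theta'').$$
Apply (3.4) to $F(G)$, conditionally on the rows of $\Xi$ indexed by $I$. After changes of sign, the comparison variable is
$$\min_{\theta\in\Theta_I}\max_{\mu\in\mathcal M}\big\{\kappa|\mu|_1-|\theta''|\langle g,R\mu\rangle-|R\mu|\langle g',\theta''\rangle-\langle\theta',\Xi R\mu\rangle\big\}.$$
Choose $\mu$, as a function of $g$, to attain $f(g)$. Since $\kappa\ge0$ and $|\theta''|\le1$, the first two terms sum to at least $|\theta''|f(g)$. Each of the following bounds holds for all $\theta\in\Theta_I$, outside an event of probability $e^{-\sqrt k}$:
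$$\langle g',\theta''\rangle\le|\theta''|(\sqrt k+2k^{1/4}),\qquad\langle\theta',\Xi R\mu\rangle\le Cbk^{3/4}.$$
The first holds because the vectors $\theta''$ lie in a subspace of dimension at most $k$. The second is (3.3), applied to the coordinates of $\Xi R\mu$ in $I$.

With (3.6), the comparison variable is therefore at least
$$\sigma(\eta k/4-2k^{3/4})-Cbk^{3/4}>a:=\sigma\eta k/5,$$
except with probability $3e^{-\sqrt k}$. So $\mathbb P(F(G)<a)\le6e^{-\sqrt k}$, and $\mathbb Ee^{-\sqrt kF(G)/a}\le7e^{-\sqrt k}$.

Now apply Lemma 3.1 to $F/\log k$ and the rows outside $I$, conditionally on the rows in $I$, with $\gamma=\sqrt k\log k/a$. This gives
$$\mathbb Ee^{-\sqrt kF(\Xi)/a}\le e^{-(1-o(1))\sqrt k},\qquad\text{so}\qquad\mathbb P(F(\Xi)\le a/2)\le e^{-\sqrt k/3}.$$
A union bound over $I$, followed by (3.5), completes the proof. ∎

It remains to treat the nearly sparse directions. Separating them from the others is a standard device; see [13].

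**Lemma 3.4.** *There is a constant $\sigma>0$ such that w.h.p. every unit $\theta\in L$ with $|\theta''|<\sigma$ has $Y_t(\theta)\le-1/4$ at some integer time $t\le T$.*

*Proof.* Let $n:=\lfloor T\rfloor$. For a fixed unit $\theta$, the variable $Y_0(\theta)$ is symmetric, with variance $1$ and fourth moment at most $3$. The Paley–Zygmund inequality gives $\mathbb P(Y_0(\theta)\le-1/2)\ge3/32$.

For a finite stationary reversible chain with second eigenvalue $\lambda\in[0,1)$, the average of a $[0,1]$-valued function over $n$ steps falls $u$ below its mean with probability at most $\exp(-2nu^2\frac{1-\lambda}{1+\lambda})$; see [10]. Here $\lambda=e^{-1}$. Thus, except with probability $e^{-ck}$,
$$\#\{t\in[n]:Y_t(\theta)\le-1/2\}\ge n/16.\tag{3.7}$$

The representation by innovations, with mesh $1$ in place of $h$, shows that $\sum_{t\in[n]}v_tY_t(\zeta)$ is $C|v||\zeta|$-subgaussian. Taking $1/4$-nets in $v$ and $\zeta$, we find that w.h.p.
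$$\sum_{t\in[n]}Y_t(\zeta)^2\le C_1k|\zeta|^2\qquad\text{for all }\zeta\in L.\tag{3.8}$$

For each $I$, consider the unit vectors of $L$ with $I(\theta)=I$ and $|\theta''|<\sigma$. Choose a maximal family of them whose parts $\theta'$ are $\sigma$-separated. It has at most $(3/\sigma)^{|I|}$ members and is a $3\sigma$-net of these vectors. There are $e^{o(k)}$ points in all these families together, so w.h.p. each satisfies (3.7). By (3.8), moving $\theta$ by $3\sigma$ changes $Y_t(\theta)$ by more than $1/4$ at no more than $144C_1\sigma^2k$ integer times. Choose $\sigma$ so that this is less than $n/16$. ∎

### 3.2 Lower bound for the margin

**Lemma 3.5.** *If $\kappa\ge2\varepsilon$ and $T\Lambda(\kappa)\le(1-\varepsilon)k$, then w.h.p. $m(T)\ge\kappa-\varepsilon$.*

We keep these hypotheses for the rest of the section. Omitting indices with $\pi_i=0$, define the compact convex set
$$D:=\Big\{\theta\in L:\ |\theta|\le1,\ \sum_i\theta_i^4/\pi_i\le(\log k)/k\Big\}.$$
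Its elements satisfy $|\theta|_\infty\le\delta$. We find a direction in $D$ that works at most grid times, correct it at the remaining ones, and then control the path between grid times.

**Lemma 3.6.** *W.h.p. some $\theta\in D$ satisfies $\langle\theta,x_j\rangle\ge\kappa-h$ for all but at most $kh^7$ indices $j$.*

*Proof.* We have $\mathbb E\sum_i(Pg')_i^4/\pi_i=3k$, and $|Pg'|^2$ is chi-squared with $k$ degrees of freedom. With Lemma 3.2, this shows that w.h.p. $Pg'/|Pg'|\in D$ and $|Pg'|>|y|$. For every probability vector $\mu$ we then have
$$\max_{\theta\in D}\{|R\mu|\langle g',\theta\rangle+|\theta|\langle g,R\mu\rangle\}\ge|R\mu||Pg'|+\langle g,R\mu\rangle>\langle g+y,R\mu\rangle\ge\kappa .$$
By (3.4) and the minimax theorem, w.h.p. some $\theta\in D$ has $\langle\theta,Gr_j\rangle\ge\kappa$ for all $j$.

Let $\Theta\subset D$ be a $k^{-3}$-net with at most $k^{4k}$ points, and put
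$$F(M):=\frac h2\min_{\theta\in\Theta}\sum_j(\kappa-\langle M^\top\theta,r_j\rangle)_+ .$$
Since w.h.p. $\max_j|PGr_j|\le k$, w.h.p. $F(G)\le1$. The row sums of $R$ are at most $2/h$, so Lemma 3.1 applies. With $\gamma=1/(kh^9)$ it yields $\mathbb Ee^{-\gamma F(\Xi)}\to1$. Hence w.h.p. some $\theta\in\Theta$ has $\sum_j(\kappa-\langle\theta,x_j\rangle)_+\le kh^8$. At most $kh^7$ terms of this sum can exceed $h$. ∎

The failures at the exceptional times could be large. We deal with this by choosing the direction again, without looking at those times.

**Lemma 3.7.** *W.h.p. there is $\theta^\circ\in D$ for which the vector with entries $u_j:=(\kappa-h-\langle\theta^\circ,x_j\rangle)_+$ satisfies $|u|\le h^2\sqrt k$.*

*Proof.* Let $n:=kh^7$, and fix $J\subset[N]$ with $|J|\le n$. Let $\mathcal F_J$ be generated by $\{x_j:j\notin J\}$. Let $\theta^J$ be the shortest element of
$$\{\theta\in D:\langle\theta,x_j\rangle\ge\kappa-h\text{ for all }j\notin J\},$$
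or zero if this set is empty. Then $\theta^J$ is $\mathcal F_J$-measurable. The coefficients in (3.1) are non-negative, so the Markov property gives
$$\mathbb E[\langle\theta^J,x_j\rangle\mid\mathcal F_J]\ge0,\qquad j\in J.\tag{3.9}$$

Given $\mathcal F_J$, the coordinates of $(x_j)_{j\in[N]}$ are independent inhomogeneous Markov chains on $\{-1,1\}$. Each transition probability from $x$ to $x'$ is proportional to $(1+\rho xx')(1+\lambda x')$, for some $\lambda\in[-1,1]$. The mean of $x'$ is then an affine function of $x$, with slope
$$\frac{\rho(1-\lambda^2)}{1-\rho^2\lambda^2}\in[0,\rho].$$
Consequently the $l$th Doob martingale increment of $\sum_jv_j(x_j)_i$ is bounded by $2\sum_{j\ge l}\rho^{j-l}|v_j|$. By Young's inequality, the squares of these bounds sum to at most $16|v|^2/h^2$. Since $|\theta^J|\le1$, the conditionally centred vector $(\langle\theta^J,x_j\rangle)_{j\in J}$ is $(4/h)$-subgaussian.

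By (3.3), its norm is at most $Ch^{-1}\sqrt{n\log k}$, except with probability $k^{-3n}$. There are at most $k^{2n}$ sets $J$, so w.h.p. this bound holds for all of them. Now take for $J$ the exceptional set of Lemma 3.6, and put $\theta^\circ:=\theta^J$. Then $u$ vanishes off $J$, and (3.9) gives
$$|u|\le\kappa\sqrt n+Ch^{-1}\sqrt{n\log k}\le h^2\sqrt k.\qquad∎$$

**Lemma 3.8.** *W.h.p. there are $\theta^\circ\in D$ and $\zeta\in L$, with $|\zeta|\le2h^{3/2}$, such that $\langle\theta^\circ+\zeta,x_j\rangle\ge\kappa-3\sqrt h$ for all $j$.*

*Proof.* We use Theorem 1.1 of Jeong, Li, Plan and Yılmaz [7]. Suppose $M$ has independent, centred, isotropic rows of subgaussian norm at most $K$, and $S$ is a subset of the unit ball. The theorem states that, with probability at least $1-3e^{-t^2}$,
$$\sup_{v\in S}\big||PMv|-\sqrt k\,|v|\big|\le CK\sqrt{\log K}\,\Big(\mathbb E\sup_{v\in S}\langle g,v\rangle+t\Big).$$
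Take $M=\Xi$, $K=Cb$, $S=\operatorname{conv}\{r_j\}$ and $t=\sqrt{\log k}$. The expectation is at most $\sqrt{2\log N}$. So w.h.p. every probability vector $\mu$ satisfies
$$\sqrt k\,|R\mu|\le|P\Xi R\mu|+h^{-1}.$$
With $u$ from Lemma 3.7, it follows from (3.2) that
$$\langle u,\mu\rangle\le2h^{3/2}\sqrt k\,|R\mu|\le2h^{3/2}\Big|\sum_j\mu_jPx_j\Big|+2\sqrt h .$$
By the minimax theorem, some $\zeta\in L$ with $|\zeta|\le2h^{3/2}$ has $\langle\zeta,x_j\rangle\ge u_j-2\sqrt h$ for all $j$. ∎

*Proof of Lemma 3.5.* Let $\mathcal G$ be generated by $x_1,\dots,x_N$. Choose $\theta^\circ$ and $\zeta$ as in Lemma 3.8 and $\mathcal G$-measurable, taking both to be zero if no such pair exists. Put $\theta:=\theta^\circ+\zeta$. Between neighbouring grid times, the two bridge coefficients in (3.1) sum to at least $1-h^2$. Hence w.h.p.
$$\mathbb E[Y_t(\theta)\mid\mathcal G]\ge\kappa-C\sqrt h\qquad\text{for all }t\le T.\tag{3.10}$$
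It remains to bound $\Delta:=\sup_{t\le T}\big|Y_t(\theta)-\mathbb E[Y_t(\theta)\mid\mathcal G]\big|$.

Let $n_{ij}$ count the flips of coordinate $i$ in $(t_j,t_{j+1}]$, and put $V:=\max_{j<N}\sum_i\theta_i^2n_{ij}$. For $t_j\le t<t_{j+1}$, let $a_t$ be the vector with entries $\theta_i(X_t-x_j)_i$. Given $\mathcal G$, the coordinates of $X$ are independent. Symmetrisation therefore gives $\mathbb E\Delta\le2\,\mathbb E\sup_{t\le T}|\langle\chi,a_t\rangle|$, where $\chi$ is an independent vector of random signs.

We have $|a_t|\le2\sqrt V$. Within a grid interval, $|a_t-a_s|^2$ is at most four times the number of flips between $s$ and $t$, counted with weights $\theta_i^2$. So the set $\{a_t:t\le T\}$, which contains zero, can be covered by $N(1+4V/r^2)$ balls of radius $r$. Dudley's inequality, applied given $X$, yields
$$\mathbb E\Delta\le C\sqrt{\mathbb EV\,\log k}.\tag{3.11}$$

The $n_{ij}$ are independent Poisson variables of mean $h/2$. Thus $S_j:=\sum_i\pi_in_{ij}^2$ has mean at most $kh$ and fourth central moment at most $Ck^2$. It follows that $\mathbb E\max_jS_j\le kh+C(Nk^2)^{1/4}\le2kh$. By Cauchy–Schwarz and the definition of $D$,
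$$\mathbb E\max_j\sum_i(\theta_i^\circ)^2n_{ij}\le\Big(\frac{\log k}{k}\,\mathbb E\max_jS_j\Big)^{1/2}\le\sqrt{2h\log k}.$$
For the correction $\zeta$, the bounds $|\zeta|^2\le4h^3$ and $\zeta_i^2\le4h^3\pi_i$ give
$$\mathbb E\max_j\sum_i\zeta_i^2n_{ij}\le4h^3\big(\log k+Nk\,\mathbb E[n_{11};\,n_{11}>\log k]\big)\le Ch^3\log k .$$
So $\mathbb EV\le C\sqrt{h\log k}$, and (3.11) shows that $\mathbb E\Delta\le Ch^{1/4}\log k=o(\varepsilon)$.

Together with (3.10), this gives $\min_{t\le T}Y_t(\theta)\ge\kappa-\varepsilon/2>0$ w.h.p. Since $|\theta|\le1+2h^{3/2}$, the unit vector $\theta/|\theta|$ shows that $m(T)\ge\kappa-\varepsilon$. ∎
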